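# Unweighted First-Order Model Counting Is #P₁-Complete for Lattices and for Graphs without Four-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order model counting asks for the number of labeled models of a fixed sentence on a domain of size $n$, given in unary. Beame, Van den Broeck, Gribkoff and Suciu proved this problem #P₁-complete for a sentence that describes a universal Turing machine. We prove #P₁-completeness, under polynomial-time Turing reductions, for classical axioms over a single binary relation, with no weights and no input other than $n$. The complete sequences are the numbers of labeled lattices, of graphs with no 4-cycle, of graphs with no cycle of length $4j+2$ for each fixed $j\ge1$, and of graphs of girth at least $g$ for each fixed $g\ge5$. Hence none of them can be computed in time polynomial in $n$ unless E = NE. The reductions recover colors and cardinality constraints from the residues of the plain count modulo primes. The method does not cover partial orders or triangle-free graphs.

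## 1 Introduction

Every first-order sentence $\Phi$ defines an integer sequence: $\mathrm{FOMC}(\Phi,n)$ is the number of its models on the domain $[n]$, with isomorphic models counted separately. Exact inference in Markov Logic Networks reduces to a weighted version of this count. It is also a basic object of enumerative combinatorics, where an algorithm running in time polynomial in $n$ is a standard meaning of the word "formula" [17, 21].

Such an algorithm exists for every sentence with two variables [19, 20], even with counting quantifiers [13]. Beame et al. [1] constructed a sentence with three variables whose count is complete for #P₁, Valiant's class of counting problems with unary input [18]. Hardness has since been proved for weighted counting with two variables and two linear orders [12], and for unweighted counting with one variable and two unary functions [14].

Each of these hard sentences spells out the transition table of a universal machine. The results therefore leave open whether a sentence that people actually study is hard. Beame et al. raised this question by listing six short sentences, including transitivity and cycle queries, whose unweighted counts they conjectured to be hard.

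The obstacle is that a reduction seems to have nowhere to put a machine. The sentence is given, there are no weights, and an oracle query is a single number $n$. We show that, for several classical sentences, the digits of $n$ in a prime base provide enough room.

**Example 1.1.** Let $\mathrm{Lat}(n)$ be the number of lattice orders on $[n]$, and let $\mathrm{cmp}(A)$ be the number of pairs $x<y$ in a lattice $A$. We will prove that, for every prime $p$,

$$\mathrm{Lat}(a+pr)\equiv\sum_{A\text{ a lattice on }[a]}\mathrm{cmp}(A)^r \pmod p. \tag{1}$$

For instance, the lattices on four points are 24 chains with 6 comparable pairs and 12 diamonds with 5. Accordingly, $\mathrm{Lat}(9)=243179064$ [16] and $24\cdot6+12\cdot5=204$ agree modulo 5.

The right side of (1) does not depend on $p$, so many primes together determine it exactly. Varying $r$ then gives the number of lattices with a prescribed number of comparable pairs. Thus the plain count gives access to a second parameter, and a second round of the argument gives any fixed number of parameters.

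### Results on Lattices

We prove that $\mathrm{Lat}$ is #P₁-complete (Theorem 3.1). So is the number of associative, commutative and idempotent operations on $[n]$. The number of lattices has been studied both asymptotically [10] and by exhaustive computation [9]. We know of no published #P₁-completeness proof for a sequence whose definition was not designed for that purpose.

### Results on Cycles

We prove that counting labeled graphs on $n$ vertices is #P₁-complete under each of the following conditions (Theorem 4.1):

- there is no 4-cycle;
- there is no cycle of length $4j+2$, for a fixed $j\ge1$;
- the girth is at least $g$, for a fixed $g\ge5$.

Each condition is a universal sentence with equality. The growth of these sequences is a classical topic in extremal graph theory [11, 15]. As a corollary, we obtain a four-variable conjunctive query with inequalities whose unweighted count is #P₁-complete.

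Our cycles have distinct vertices, and lattices satisfy more than transitivity. We therefore do not settle the six sentences of [1] themselves. Section 5 explains the difference.

**0-1 Laws.** Beame et al. observed that their theorem obstructs a proof of the 0-1 law through closed formulas. By our results the obstruction already appears at the sentence "there is a 4-cycle". Its probability in $G(n,1/2)$ plainly tends to 1, yet the exact value is #P₁-hard to compute.

### Earlier Techniques

Congruences for numbers of labeled structures go back at least to Borevich [5] and to Blatter and Specker [3]. Fixed points of $p$-groups have been used in hardness proofs for problems whose input is a graph [6, 7]. Interpolation as a reduction technique is due to Valiant [18]. We also use the Skolemization of [20], its combination with cardinality constraints in [13], and a variant of the tiling encoding in [12]. Our contribution is the passage from one unweighted sequence to a colored counting problem on which these tools can act.

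Section 2 sets up the tools. Section 3 treats lattices, Section 4 treats cycles, and Section 5 concludes. Two appendices contain the remaining proofs.

## 2 Background

**Reductions.** Every problem below takes a fixed number of nonnegative integers, written in unary. We write $f\le g$ if $f$ is computable in polynomial time with an oracle for $g$. We compose only a constant number of reductions.

The class #P₁ consists of the functions that count accepting paths of a nondeterministic polynomial-time machine on input $1^n$. A problem is #P₁-hard if all these functions reduce to it. Every sequence $\mathrm{FOMC}(\Phi,\cdot)$ is in #P₁, so only hardness needs proof. If a #P₁-hard problem is solvable in polynomial time, then every unary NP language is in P, and so E = NE [4].

Graphs are simple and labeled. Forbidden cycles need not be induced.

**Three Standard Tools.**

- *Remaindering.* An integer in $[0,2^B]$ is determined by its residues modulo any $B+1$ primes. To compute a count with polynomially many bits, it thus suffices to compute it modulo each prime $p$ above a polynomial threshold, in time polynomial in the input and in $p$.
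- *Moments.* Suppose a statistic $s$ takes values in a known set of polynomially many integers, each with polynomially many bits. Then the sums $\sum_x s(x)^r$, for polynomially many $r$, determine the number of objects $x$ with each value, by a Vandermonde system.
- *Components.* Suppose a graph belongs to a class exactly when its components do, and we record a fixed number of polynomially bounded statistics that add over components. Then counting all graphs and counting connected graphs reduce to each other, by taking the logarithm or exponential of a truncated exponential generating function.

**Clusters.** Let $p$ be a prime. We use domains $A\sqcup X_1\sqcup\dots\sqcup X_r$, where each *cluster* $X_i$ is a cyclic group whose order is a positive power of $p$. The group $\Gamma=X_1\times\dots\times X_r$ translates each cluster separately and fixes $A$ pointwise. Its orbits have sizes that are powers of $p$. This gives the *fixed-point congruence*:

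> The size of a $\Gamma$-closed set of structures is congruent modulo $p$ to the number of its $\Gamma$-invariant members.

A *palette* is a fixed finite set of colors, which we identify with $\{0,\dots,|C|-1\}$. We often give a cluster of color $c$ the size $p^{3^c}$, which is polynomial in $p$. The exponents $0$, $3^c$ and $3^c+3^d$ for $c\le d$ are all distinct. Coefficients of the corresponding powers of $p$ can therefore be read as separate digits, provided they are nonnegative and smaller than $p$.

**Colored Counting.** Let $\mathcal K$ be a family of labeled objects, closed under relabeling, in which each object carries a graph. The *profile* of a vertex coloring lists the number $n_c$ of vertices of each color and the number $m_{cd}$ of edges with end colors $c\le d$. Colorings need not be proper.

The problem $\mathrm{Col}(\mathcal K)$ asks for the number of colored objects with a given profile. Fixing the color classes in advance only divides the answer by a multinomial coefficient. The same holds for fixing unions of color classes. A reduction from a colored problem always means one reduction for each palette. If the oracle problem is also colored, it may use a larger palette.

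A *demand* is a pair $(S,S')$ of sets of colors. It holds if every vertex with a color in $S$ has a neighbor with a color in $S'$.

**Lemma 2.1.** *Counting the colored objects that have a given profile and satisfy a fixed list of demands reduces to $\mathrm{Col}(\mathcal K)$.*

*Proof.* Let the demands be $(S_i,S_i')$. Apply inclusion-exclusion over sets $W$ of pairs $(v,i)$ such that vertex $v$ violates demand $i$. Record $W$ by refining the color $c$ of $v$ to $(c,I)$, where $I=\{i:(v,i)\in W\}$. A refined coloring arises in this way exactly when, for every vertex of color $(c,I)$ and every $i\in I$, we have $c\in S_i$ and the vertex has no neighbor with an original color in $S_i'$. This condition and the sign $(-1)^{|W|}$ depend only on the refined profile. There are polynomially many profiles. ∎

In particular, let $P$ and $P'$ be disjoint unions of color classes. We can require each vertex of $P$ to have exactly one neighbor in $P'$, by demanding a neighbor and prescribing $|P|$ edges in total. Doing this in both directions enforces a perfect matching.

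**Covers.** Fix a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, and an integer $q\ge3$. The *grid* has nodes $z\in\mathbb Z_q^2$ and arcs $z\to z+e_1$ and $z\to z+e_2$. An arc is a *seam* if it changes a coordinate from $q-1$ to $0$.

A *cover* of degree $N$ has a fiber $\{z\}\times[N]$ over every node and a perfect matching between fibers over every arc. It is *flat* if, for every $z$, the two compositions of matchings from $z$ to $z+e_1+e_2$ agree.

A *tiled* cover also has a tile on every point. Matched points carry equal tiles, except over seams. There the ordered pair of tiles must lie in $H$ for direction $e_1$, and in $V$ for direction $e_2$. The *census* lists how often each tile occurs over $(0,0)$.

**Lemma 2.2.** *There exist $\Theta,H,V$ such that, for every fixed $q\ge3$, counting flat tiled covers with a given census is #P₁-hard.*

The proof is in Appendix B. We fix these $\Theta,H,V$ from now on.

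## 3 Data Complexity of Lattices

### 3.1 Lower Bounds

A lattice is a partial order in which every two elements have a least upper bound and a greatest lower bound. This is a first-order sentence over one binary relation.

**Theorem 3.1.** *The number $\mathrm{Lat}(n)$ of lattices on $[n]$ is #P₁-complete.*

**Corollary 3.2.** *The number of associative, commutative and idempotent binary operations on $[n]$ is #P₁-complete.*

Indeed, these operations are the join-semilattices. Adding a least element to a finite join-semilattice gives a lattice, and removing it reverses the step. So their number is $\mathrm{Lat}(n+1)/(n+1)$.

The proof of the theorem passes through an intermediate problem. A *probed lattice* is a lattice $A$ on $[a]$ together with a labeled set $P$ of *probes*. Each probe $x$ is assigned two elements $\alpha_x<\beta_x$ of $A$, and different probes may receive the same pair. Put $\alpha_u=\beta_u=u$ for $u\in A$. For distinct $s,t\in A\sqcup P$ define

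$$s<t\iff\beta_s\le\alpha_t. \tag{2}$$

Thus a probe is a new element inserted between $\alpha_x$ and $\beta_x$. The graph of a probed lattice has vertex set $P$ and joins comparable probes. Let $\mathcal P$ be the family of probed lattices. In $\mathrm{Col}(\mathcal P)$ the size $a$ is an additional input, and only the probes are colored.

**Lemma 3.3.** $\mathrm{Col}(\mathcal P)\le\mathrm{Lat}$.

**Lemma 3.4.** *For some palette, $\mathrm{Col}(\mathcal P)$ is #P₁-hard.*

Theorem 3.1 follows from these two lemmas.

### 3.2 Proofs

**Proof of Lemma 3.3.** We first show that the $\Gamma$-invariant lattices on $A\sqcup X_1\sqcup\dots\sqcup X_r$ correspond bijectively to the probed lattices on $A$ with $r$ probes. The correspondence replaces probe $i$ by $|X_i|$ copies.

The relation (2) is a strict partial order, because $\alpha_s\le\beta_s$ always holds, strictly so for probes. If $s$ and $t$ are incomparable, every common upper bound $u$ satisfies $\alpha_u\ge\beta_s\vee\beta_t$. Hence $\beta_s\vee\beta_t$, computed in $A$, is their join. Meets are dual. So a probed lattice gives an invariant lattice.

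Conversely, take an invariant lattice. The set $A$ of fixed points is closed under joins and meets. Each $X_i$ is an antichain, since the translates of a comparable pair would form a cycle. The $i$th factor of $\Gamma$ fixes everything outside $X_i$, so all elements of $X_i$ have the same set $U_i$ of strict upper bounds.

The join of two distinct elements of $X_i$ is the least element $\beta_i$ of $U_i$. Since $U_i$ is $\Gamma$-invariant, $\beta_i$ is fixed and lies in $A$. Dually, the strict lower bounds have a greatest element $\alpha_i\in A$. For $x\in X_i$ and $y\in X_j$ with $i\ne j$, we have $x<y$ iff $\beta_i<y$ iff $\beta_i\le\alpha_j$. So the order is given by (2), and the correspondence is proved.

*First round.* Take $r$ clusters of size $p$. Each probe has $\mathrm{cmp}(A)$ possible pairs, so the fixed-point congruence gives (1). By remaindering and moments, we can compute the number $\mathrm{Lat}(n,m)$ of lattices on $[n]$ with $m$ comparable pairs.

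*Second round.* Fix a coloring of $r$ probes and a prime $p>(a+r)^2$. Replace each probe of color $c$ by a cluster of size $p^{3^c}$. The resulting invariant lattice has

$$\mathrm{cmp}(A)+\sum_c u_c\,p^{3^c}+\sum_{c\le d}m_{cd}\,p^{3^c+3^d}$$

comparable pairs. Here $u_c$ counts the comparable pairs between $A$ and the probes of color $c$, and the $m_{cd}$ belong to the profile. All coefficients are smaller than $p$.

One query to $\mathrm{Lat}(\cdot,\cdot)$ therefore gives, modulo $p$, the number of probed lattices with prescribed values of all these coefficients. Sum over $\mathrm{cmp}(A)$ and the $u_c$, and apply remaindering. ∎

**Proof of Lemma 3.4.** We reduce from Lemma 2.2 with $q=6$. Order $\mathbb Z_6$ by making each even residue smaller than its two neighbors, and give $T=\mathbb Z_6^2$ the product order. Then $T$ has no greatest element, and any two elements with a common upper bound have a least one.

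The comparable pairs of $T$ are the grid arcs and one diagonal of each unit square. The three-element chains are the two ways around a unit square between the ends of that diagonal. Consequently, a flat cover is the same thing as a partial order on $T\times[N]$ of the following kind: the fibers over $z<z'$ are related by a perfect matching directed upward, and there are no other comparabilities. Write $z(x)$ for the node under a point $x$.

*Every flat cover gives a lattice.* Add an element $\hat0$ below this order and two elements $\gamma<\hat1$ above it. It suffices to find the join of two points $x,y$ of the cover. If they have no common upper bound in the cover, their join is $\gamma$.

Otherwise let $w$ be such a bound. Let $u\ge x$ and $u'\ge y$ be the points over $z(x)\vee z(y)$. The point over $z(w)$ that is above $u$ is also above $x$, so it is $w$. Likewise $u'\le w$. Since $w$ is above at most one point of each fiber, $u=u'$. This point does not depend on $w$, so it is the join.

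*The colored instance.* Let $a=36N+3$. The probes are one special probe $\omega$ and sets $P_z^-,P_z^+$ of size $N$ for each $z\in T$. Write $P^-$ and $P^+$ for the two unions. The color of a probe records its set and, except for $\omega$, a tile. Using Lemma 2.1, we require:

1. For $z\le z'$, the edges between $P_z^-$ and $P_{z'}^+$ form a perfect matching.
2. The probe $\omega$ is adjacent to all of $P^-$, and there are no further edges.
3. Each $x\in P_z^-$ has the same tile as its partner $x'\in P_z^+$. If $z<z'$ are joined by a grid arc, the matching between $P_z^-$ and $P_{z'}^+$ obeys the tile rule of that arc.
4. The tiles on $P^-_{(0,0)}$ have the given census.

We claim that the number of solutions is $2\cdot a!\cdot(N!)^{36}$ times the number of flat tiled covers with that census.

The graph on the probes is connected and bipartite. It has no triangle, so no probe lies between two others. Hence either all edges go upward from $P^-$ or all go downward. Reversing the lattice exchanges these cases, which accounts for the factor 2. Assume that all edges go upward.

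For $x\in P^-$ put $v_x=\beta_x$, and put $\gamma=\alpha_\omega$. If $v_x\le v_y$, then $\beta_x\le\beta_y\le\alpha_{y'}$, so $x<y'$. By conditions 1 and 2, this implies $z(x)\le z(y)$, with equality only if $x=y$. In particular, the $36N$ elements $v_x$ are distinct.

Every $v_x$ is at most $\gamma$. None equals $\gamma$, because $T$ has no greatest element. Also $v_x>\alpha_x\ge\hat0$ and $\gamma<\beta_\omega\le\hat1$, where $\hat0$ and $\hat1$ are the extremes of $A$. By the choice of $a$,

$$A=\{\hat0,\gamma,\hat1\}\cup\{v_x:x\in P^-\}.$$

All remaining endpoints are now forced:

- $\beta_\omega=\hat1$, since $\beta_\omega>\gamma$.
- $\alpha_x=\hat0$, since $\alpha_x=v_y$ would give $y<x$ inside $P^-$.
- $\beta_{x'}=\hat1$, since otherwise $\beta_{x'}\le\gamma$ and $x'<\omega$.
- $\alpha_{x'}=v_x$. Indeed, $\alpha_{x'}\ge v_x$, and $\alpha_{x'}\ge\gamma$ would put $x'$ above all of $P^-$. So $\alpha_{x'}=v_y\ge v_x$ for some $y$. Then $y<x'$, so $z(y)\le z(x)\le z(y)$ and $y=x$.

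It follows that $x<y'$ iff $v_x\le v_y$. By conditions 1–4, the order on the $v_x$ is a flat tiled cover on $P^-$ with the given census.

Conversely, take such a cover, any of the $(N!)^{36}$ choices of partners, and any of the $a!$ labelings of its lattice. The endpoints listed above define a solution, and each upward solution arises once. ∎

## 4 Data Complexity of Cycles

### 4.1 Lower Bounds

Let $\mathcal F_k$ be the class of graphs with no cycle of length exactly $k$. Let $\mathcal G_k$ be the class with no cycle of length at most $k$. For a class $\mathcal K$, let $\#\mathcal K(n)$ be the number of its graphs on $[n]$.

**Theorem 4.1.** *The sequence $\#\mathcal K$ is #P₁-complete in each of the following cases:*

1. $\mathcal K=\mathcal F_4$;
2. $\mathcal K=\mathcal G_k$ *for a fixed $k\ge4$;*
3. $\mathcal K=\mathcal F_{2k}$ *for a fixed odd $k\ge3$.*

**Corollary 4.2.** *For every fixed rational $\pi\in(0,1)$, computing the probability that $G(n,\pi)$ contains a 4-cycle is #P₁-hard. Moreover, FOMC is #P₁-complete for the conjunctive query with inequalities*

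$$\exists x_0\exists x_1\exists x_2\exists x_3\ \Big(\bigwedge_{i<j}x_i\ne x_j\ \wedge\bigwedge_{i\in\mathbb Z_4}\big(R(x_i,x_{i+1})\wedge R(x_{i+1},x_i)\big)\Big).$$

As with lattices, we show that a colored problem is hard and then recover the colors from the plain count. One lemma supplies the hardness in all three cases.

**Lemma 4.3.** *Fix $k\ge3$. Let $\mathcal K$ be an isomorphism-closed class with $\mathcal G_k\subseteq\mathcal K\subseteq\mathcal F_k$. For some palette, $\mathrm{Col}(\mathcal K)$ is #P₁-hard.*

In case 3, two rounds of the fixed-point congruence recover the colors.

**Lemma 4.4.** *Fix an odd $k\ge3$, and let $\mathcal O_k$ be the class of graphs with no odd cycle of length at most $k$. Then $\mathrm{Col}(\mathcal O_k)\le\#\mathcal F_{2k}$.*

Cases 1 and 2 take more work. In a connected graph without 4-cycles, an invariant cluster can only be a set of leaves, and the number of ways to attach it reveals only the number of vertices. We therefore pass to 2-connected graphs and work modulo higher powers of $p$.

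For these cases let $\mathcal K$ be $\mathcal G_k$ with $k\ge4$, or $\mathcal F_4$ with $k=4$. Put

$$\ell=\lfloor k/2\rfloor+1\ge3,\qquad D=k-\ell\ge1.$$

Each problem in Table 1 asks for the number of graphs in $\mathcal K$ with prescribed values of the listed statistics.

| Problem | Statistics |
|---|---|
| $\mathrm{Near}_j$ | number of vertices; number $s_j$ of pairs of distinct vertices at distance at most $j$ |
| $\mathrm{Sq}$ | number of vertices; sum of the squared degrees |
| $\mathrm{Deg}$ | for each color $c$, the class size $n_c$ and the sum $\delta_c$ of its degrees |
| $\mathrm{CNear}_j$ | all $n_c$ and $\delta_c$; for each pair of colors, the number $s_j^{cd}$ of pairs with these colors at distance at most $j$ |

*Table 1: The intermediate problems. The last two count colored graphs.*

The following four lemmas are proved in Appendix A.

**Lemma 4.5.** *$\mathrm{Near}_D\le\#\mathcal K$ and $\mathrm{CNear}_D\le\mathrm{Deg}$.*

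The reason is that the most symmetric 2-connected graphs are obtained by attaching bundles of $p$ parallel paths of length $\ell$. A bundle fits exactly between vertices at distance greater than $D$.

**Lemma 4.6.** *For $j\ge2$, $\mathrm{Near}_{j-1}\le\mathrm{Near}_j$ and $\mathrm{CNear}_{j-1}\le\mathrm{CNear}_j$.*

**Lemma 4.7.** *If $k=4$, then $\mathrm{Sq}\le\mathrm{Near}_1$.*

**Lemma 4.8.** $\mathrm{Deg}\le\mathrm{Sq}$.

### 4.2 Proofs

**Proof of Theorem 4.1.** Case 3 follows from Lemmas 4.3 and 4.4, since $\mathcal G_k\subseteq\mathcal O_k\subseteq\mathcal F_k$.

In cases 1 and 2 we first show $\mathrm{Sq}\le\mathrm{Near}_D$. For $k=4$ we have $D=1$, and this is Lemma 4.7. For $k\ge5$ we have $D\ge2$, so Lemma 4.6 gives $\mathrm{Near}_2\le\mathrm{Near}_D$. In a graph of girth at least 5,

$$s_2=|E|+\sum_v\binom{\deg v}{2}=\frac12\sum_v(\deg v)^2,$$

so $\mathrm{Near}_2$ is equivalent to $\mathrm{Sq}$. Hence, in both cases,

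$$\mathrm{Col}(\mathcal K)\le\mathrm{CNear}_1\le\mathrm{CNear}_D\le\mathrm{Deg}\le\mathrm{Sq}\le\mathrm{Near}_D\le\#\mathcal K.$$

Now apply Lemma 4.3. ∎

**Proof of Lemma 4.3.** We reduce from Lemma 2.2 with $q=k+1$. For $k\ge4$ put $\lambda=\lfloor k/2\rfloor-1\ge1$ and $\mu=k-1-2\lambda\in\{1,2\}$.

Define a template graph with vertices $z^+$ and $z^-$ for $z\in\mathbb Z_q^2$. Join $z^+$ to $(z+d)^-$ by a path, called a *link of type $d$*, for each $d\in\{0,e_1,e_2\}$. Its length is $\mu$ for $d=0$ and $\lambda$ otherwise. For $k=3$ take $\lambda=1$ and $\mu=0$, so that $z^+=z^-$ and the template is the grid.

There are two *routes* of length $2\lambda+\mu=k-1$ from $z^+$ to $(z+e_1+e_2)^-$. Their link types are $e_1,0,e_2$ and $e_2,0,e_1$.

By Lemma 2.1, we can count the colored graphs in $\mathcal K$ of the following form.

1. There are $N$ vertices over each template vertex and a perfect matching over each template edge.
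2. These vertices carry tiles, with the given census over $(0,0)^+$. Matched vertices have equal tiles, except over the last edge of a link that corresponds to a seam, where $H$ or $V$ applies.
3. For each $z$ there are $M$ further vertices, called dummies.
4. Each vertex over $z^+$ has exactly one *test edge*, which goes to a vertex over $(z+e_1+e_2)^-$ or to a dummy of $z$. There are no other edges.

*Claim. In a graph of this form, every cycle of length at most $k$ consists of a test edge and a lift of one of the two routes.*

Regard the dummies of $z$ as lying over $(z+e_1+e_2)^-$, and regard test edges as links of type $e_1+e_2$. For $k=3$, a triangle projects to a triangle of the grid with these diagonals added. Such a triangle consists of a diagonal and a route, as claimed.

Let $k\ge4$. A cycle of length at most $k$ traverses an even number of links, alternately forward (from $+$ to $-$) and backward. Since $q>k$, the forward types and the backward types have the same sum in $\mathbb Z^2$. Consecutive links have different types, unless they are test edges sharing their $-$ end. Call links of types $e_1,e_2$ *slanted*. By the parity of the coordinate sum, their number is even.

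- *There is no slanted link.* Every $+$ vertex of the cycle meets one link of type $0$ and one test edge. Every $-$ vertex meets at most one link of type $0$, and so, by counting, exactly one. The types alternate, so all test edges have the same direction. The two sums differ, a contradiction.
- *There are at least four slanted links.* Since $k\le2\lambda+3<4\lambda+2$, the cycle has exactly four links. Their types alternate between $e_1$ and $e_2$, and again the sums differ.
- *There are two slanted links.* The other links have total length at most $\mu+1\le3$, so the cycle has two or four links. If the slanted links had opposite directions, they would be consecutive and of different types. Their contribution $\pm(e_1-e_2)$ could not be cancelled. So they have the same direction, and their sum is the sum of two other links. This forces the types $\{e_1,e_2\}$ and $\{0,e_1+e_2\}$.

This proves the claim. Thus the graph is in $\mathcal K$ exactly when no vertex over any $z^+$ sends its test edge to the end of one of its two lifted routes.

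Fix the matchings and tiles, and let $F$ be the number of vertices over the nodes $z^+$ whose two routes end at the same vertex. The number of valid choices of test edges is

$$(N+M-1)^F\,(N+M-2)^{q^2N-F}.$$

For $M=2,\dots,q^2N+2$ the ratios $(N+M-1)/(N+M-2)$ are distinct. Interpolation gives the number of choices of matchings and tiles with $F=q^2N$.

Contracting the links of type $0$ and replacing the slanted links by arcs turns these choices into flat tiled covers. Each cover arises $(N!)^{\nu-q^2}$ times, where $\nu$ is the number of template vertices. ∎

**Proof of Lemma 4.4.** Let $G$ be a graph on a nonempty set $A$, and let $\mathcal S$ be a family of nonempty subsets of $A$. For each $S\in\mathcal S$, add $k$ new vertices with neighborhood $S$. Call $(G,\mathcal S)$ *good* if the result is connected and has no $2k$-cycle. A $2k$-cycle contains at most $k$ new vertices, so adding more than $k$ for each set would give the same notion.

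*First round.* Consider connected invariant graphs in $\mathcal F_{2k}$ on $A$ and $r$ clusters of size $p>2k$. An edge between two clusters would generate $K_{p,p}$, so there is none. Each cluster therefore has a neighbor in $A$, which is adjacent to the whole cluster. An edge inside the cluster would generate a $p$-cycle, and then a $2k$-cycle through that neighbor.

So the invariant graphs correspond to the tuples $(G,S_1,\dots,S_r)$ for which $(G,\{S_1,\dots,S_r\})$ is good. Remaindering gives their number, which is

$$\sum_f \mathrm{surj}(r,f)\,\mathrm{good}(|A|,f).$$

Here $\mathrm{surj}(r,f)$ counts surjections $[r]\to[f]$, and $\mathrm{good}(a,f)$ counts good pairs on $[a]$ with $|\mathcal S|=f$. This triangular system determines $\mathrm{good}(a,f)$.

*Second round.* Consider invariant good pairs on a domain made only of $n\ge2$ colored clusters. Color $c$ has size $p^{3^c}$, and $p>\max(2k,n^2)$. As before, $G$ has no edge between clusters.

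Let $J$ join two points if they lie in a common member of $\mathcal S$. A $k$-cycle in $J$ would give a $2k$-cycle, so there is none. Let $Q$ join two clusters if $J$ has an edge between them. Then $Q$ is connected, and $J$ joins $Q$-adjacent clusters completely. We conclude the following.

- $Q$ has no closed walk of length $k$, that is, $Q\in\mathcal O_k$. In particular, no member of $\mathcal S$ meets three clusters.
- $J$ has no edge inside a cluster. Together with a neighboring cluster, such an edge would give a $k$-cycle, since $k$ is odd.
- $G$ has no edge inside a cluster. The translates of such an edge contain a path of length $2k-4$. Its ends are joined by a path of length 4 through a neighboring cluster.

Hence $G$ is empty, and $\mathcal S$ consists of all pairs between $Q$-adjacent clusters together with the singletons of some clusters. Conversely, every connected $Q\in\mathcal O_k$ and every choice of these clusters gives an invariant good pair.

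If $u_c$ clusters of color $c$ contribute their singletons, then

$$|\mathcal S|=\sum_cu_c\,p^{3^c}+\sum_{c\le d}m_{cd}(Q)\,p^{3^c+3^d}.$$

Prescribing these digits, with all $u_c=0$, counts modulo $p$ the connected graphs in $\mathcal O_k$ with a given profile. Remaindering and the passage from connected graphs to all graphs finish the proof. ∎

## 5 Conclusions

We have shown that unweighted model counting is #P₁-complete for the lattice axioms and for several sentences that forbid cycles. In particular, the model count of every fixed first-order sentence can be computed in polynomial time from the numbers of labeled lattices. The polynomials have very large degree, so the reductions say nothing about small $n$.

The proofs rely on the fact that an element with many interchangeable copies is more constrained than an ordinary element. In partial orders and triangle-free graphs, every element can be copied freely. For the number $P(n)$ of partial orders, the analogue of (1) is Borevich's congruence $P(n+p)\equiv P(n+1)\pmod p$, which yields no second parameter. Table 2 lists related problems that our proofs do not settle.

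| Objects | Condition |
|---|---|
| Labeled relations | transitivity, or the partial order axioms |
| Labeled graphs | no cycle of a fixed odd length, including triangles |
| Labeled graphs | no cycle of length $4j$, for a fixed $j\ge2$ |
| Isomorphism classes | the lattice axioms |

*Table 2: Unweighted problems, with $n$ as the only input, that are not settled here.*

## A The Four Lemmas

Throughout this appendix, $\mathcal K$, $k$, $\ell$ and $D$ are as in cases 1 and 2 of Theorem 4.1, and $p$ is an odd prime. We write $a=|A|$. No graph in $\mathcal K$ has a 4-cycle. A graph is *nonseparable* if it is connected, has at least two vertices, and has no cut vertex.

### A.1 Blocks and Molecules

**The block equation.** A *decorated graph* is a graph $G\in\mathcal K$ together with labeled decorations. Each decoration is attached to a set of at least two vertices, its *pins*. The *shadow* is $G$ with a clique added on the pins of each decoration.

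In our uses, whether a decoration is allowed depends only on the distances in $G$ between its pins. Every cycle of $G$ lies in one block of the shadow. Every path between two pins of a decoration lies in the block of that decoration. Hence a decorated graph is allowed exactly when each of its blocks is.

Let $F_{\rm all}$, $F_{\rm con}$ and $F_{\rm ns}$ be the exponential generating functions for arbitrary, connected and nonseparable shadows. The variable $x_c$ marks vertices of color $c$. A fixed number of other variables record statistics that add over edges and decorations. The classical block decomposition [8, §1.3; 2, §4.2] gives

$$F_{\rm all}=\exp F_{\rm con},\qquad R_c=x_c\exp\!\Big(\frac{\partial F_{\rm ns}}{\partial x_c}(R)\Big),\qquad\text{where } R_c=x_c\frac{\partial F_{\rm con}}{\partial x_c}. \tag{3}$$

The second equation says that a rooted connected object is a set of blocks at the root, with a rooted connected object at every other vertex of these blocks.

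In total vertex degree $n$, that equation expresses $R_c$ as $x_c\,\partial F_{\rm ns}/\partial x_c$ plus terms determined by smaller degrees. So the truncations of $F_{\rm all}$ and $F_{\rm ns}$ can be computed from each other in polynomial time. This also works modulo a prime larger than the numbers of vertices and decorations involved.

**Molecules.** Let the domain consist of $A$, with $a\ge2$, and $b$ clusters of size $p$. Then $\Gamma=\mathbb F_p^b$. Take a nonseparable graph in $\mathcal K$, and let $\Delta\le\Gamma$ be its stabilizer.

A cluster *moves* if $\Delta$ acts nontrivially on it. Call two clusters adjacent if some edge joins them. A *molecule* is a connected component of the moving clusters under this adjacency, together with all incident edges. Its *pins* are its neighbors outside its clusters. They are fixed by $\Delta$.

A *bundle* consists of two pins $u\ne v$ and clusters $X_1,\dots,X_{\ell-1}$. It joins $u$ to all of $X_1$ and $v$ to all of $X_{\ell-1}$, and it joins consecutive clusters by an affine bijection of $\mathbb F_p$. It is a union of $p$ internally disjoint paths of length $\ell$.

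**Lemma A.1.** *The group $\Delta$ acts on each molecule through a cyclic group of order $p$, and $\dim\Delta$ is at most the number of molecules. Each molecule has at least two pins and at least $\ell-1$ clusters. If it has exactly $\ell-1$ clusters, it is a bundle.*

*Proof.* Restrict the coordinate functionals of $\Gamma$ to $\Delta$. If two of them are linearly independent, then $\Delta$ is transitive on the product of the two clusters. An edge between these clusters would generate $K_{p,p}$. Hence the functionals within a molecule are proportional. Together the functionals span the dual of $\Delta$, which proves the first sentence.

With at most one pin, the molecule would be separated from a vertex of $A$ by at most one vertex. So it has at least two pins.

Choose a shortest sequence $u,X_1,\dots,X_{j-1},v$, where $u\ne v$ are pins, the $X_i$ are clusters of the molecule, $j\ge2$, and consecutive members are adjacent. Since $\Delta$ is transitive on each of these clusters, the sequence lifts to a path. Its $p$ translates are internally disjoint, so there is a cycle of length $2j$. Thus $j\ge\ell$.

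Suppose there are exactly $\ell-1$ clusters. Then these paths cover them. By minimality, there is no further edge to a pin and no chord of a path. Consider an edge from position $i$ on one path to position $i'$ on another. It closes cycles of lengths $i+i'+1$ and $2\ell-i-i'+1$. One of these is at most $\ell+1\le k$, which is impossible in $\mathcal G_k$.

In $\mathcal F_4$ we have $i,i'\in\{1,2\}$. If $i\ne i'$, both cycles have length 4. If $i=i'$, the translates of the edge contain a path on three vertices, which forms a 4-cycle with a pin. ∎

The edges of a molecule fall into $\Delta$-orbits of size $p$, which we call *edge classes*. Each is a star from a pin to a cluster, an affine matching between two clusters, or a cycle inside a cluster.

Now let $\mathcal B$ be a $\Gamma$-closed set of nonseparable graphs in $\mathcal K$. Suppose all their molecules have at least $t$ clusters, and let $b=tr$. By Lemma A.1, $\dim\Delta\le r$. Call a graph *extremal* if $\dim\Delta=r$. An orbit has size $p^{b-\dim\Delta}$, so

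$$\frac{|\mathcal B|}{p^{b-r}}\equiv\frac{\#\{\text{extremal graphs in }\mathcal B\}}{p^{b-r}}\pmod p. \tag{4}$$

An extremal graph consists of a graph $G$ on $A$ and $r$ molecules with $t$ clusters each. Conversely, every such graph is extremal, because its molecules can be rotated independently. We regard the molecules as decorations of $G$.

Any two pins of a molecule are joined through it by $p$ internally disjoint paths. Adding a clique on the pins therefore does not affect nonseparability. Also, a union of two graphs that meet in a clique with at least two vertices is nonseparable exactly when both are. So a graph assembled from $G$ and molecules is nonseparable exactly when its shadow is nonseparable and each molecule, together with its pins, is nonseparable.

### A.2 Proof of Lemma 4.5: Counting Distant Pairs

By (3), the oracle lets us count nonseparable graphs in $\mathcal K$. Apply (4) to the set of all of them, with $t=\ell-1$ and $p>b$. The molecules of the extremal graphs are bundles.

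A cycle that uses two bundle paths has length at least $2\ell>k$. A cycle that uses exactly one also uses a path in $G$ between its pins. So attaching bundles to $G\in\mathcal K$ stays within $\mathcal K$ exactly when the pins of each bundle are at distance greater than $D$ in $G$. Call such a pair *far*.

Let $Z$ count the graphs $G\in\mathcal K$ on $A$ with a sequence of $r$ far pairs, repetitions allowed, whose shadow is nonseparable. There are $b!$ ways to assign clusters to positions in the bundles, and $p(p-1)$ choices for each of the $b-r$ matchings. Each extremal graph arises $r!$ times. Thus the right side of (4) is

$$\frac{b!}{r!}(p-1)^{b-r}Z.$$

The factor in front of $Z$ is invertible modulo $p$, so remaindering gives $Z$. Equation (3) removes the condition on the shadow and gives

$$\sum_G\Big(\binom a2-s_D(G)\Big)^r.$$

These moments determine $\mathrm{Near}_D$.

For the colored statement, give the clusters a new color, whose degree sum we leave unrestricted. Suppose $h_c$ of the $2r$ ends of bundles have color $c$. Then the degree sum of that color in the extremal graph is $\delta_c(G)+ph_c$. For $p>a^2$ this determines both $\delta_c(G)$ and $h_c$.

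Let $\mathcal B$ consist of the nonseparable graphs with these degree sums. The same argument now counts decorated graphs by all $n_c$, $\delta_c$ and $h_c$. It yields the polynomial

$$\sum_G\Big(\sum_{\{u,v\}\text{ far}}y_{c(u)}y_{c(v)}\Big)^r,$$

where $c(u)$ is the color of $u$ and $G$ has prescribed $n_c$ and $\delta_c$. Substitute $y_c=K^{3^c}$ with $K=a^2+1$. The base-$K$ digits of the inner sum are the numbers of far pairs for each pair of colors. This sum has polynomially many possible values, so moments give $\mathrm{CNear}_D$. ∎

**Proof of Corollary 4.2.** Put $w=\pi/(1-\pi)$. The probability in question determines $\sum_{G\in\mathcal F_4}w^{|E(G)|}$ for each number of vertices. Equation (3) holds with these weights. So does (4), for primes dividing neither the numerator nor the denominator of $w$, because weights are constant on orbits.

Each bundle contributes the invertible factor $w^{3p}$. After clearing denominators, the uncolored argument above gives

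$$\sum_Gw^{|E(G)|}\Big(\binom a2-|E(G)|\Big)^r.$$

A Vandermonde system gives the number of graphs with each edge count, and hence $\#\mathcal F_4$. Finally, the model count of the displayed query is $2^{n^2}$ times the probability for $\pi=1/4$. ∎

### A.3 Proof of Lemma 4.6: Shrinking the Radius

We begin with an observation that also serves for Lemma 4.8.

> In a connected $\Gamma$-invariant graph in $\mathcal K$ with $A\ne\emptyset$, each cluster is a set of leaves attached to one vertex of $A$.

Indeed, an edge between clusters generates a 4-cycle. So each cluster has a neighbor $u\in A$, which is adjacent to all of it. A second neighbor gives a 4-cycle. So does an edge inside the cluster, since the cluster has odd order and the translates of the edge contain a path on three vertices. Conversely, attaching leaves preserves connectivity, membership in $\mathcal K$, and distances within $A$.

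All statistics in Table 1 add over components, so we may work with connected graphs. Take $r$ clusters of size $p>(a+r)^2$. An invariant graph is a connected graph $G$ on $A$ with attachment points $v_1,\dots,v_r$. Let $B(v)$ be the ball of radius $j-1$ around $v$ in $G$.

In the uncolored problem, the invariant graph has

$$s_j(G)+p\sum_i|B(v_i)|+p^2h+r\binom p2$$

pairs within distance $j$. Here $h$ counts the pairs $i<i'$ with $v_i,v_{i'}$ within distance $j-2$. After subtracting the known last term, the other three coefficients are base-$p$ digits. The fixed-point congruence and remaindering therefore give

$$\sum_G\varphi_G(z)^r,\qquad\text{where }\varphi_G(z)=\sum_v(1+z)^{|B(v)|}.$$

Since $\varphi_G(0)=a$, the binomial theorem gives $\sum_G(\varphi_G(z)-a)^r$. Its coefficient of $z^r$ is $\sum_G(a+2s_{j-1}(G))^r$. These moments determine $\mathrm{Near}_{j-1}$.

In the colored problem, give the clusters a new color $*$. Let $B_d(v)$ be the set of vertices of color $d$ in $B(v)$. Then $s_j^{*d}=p\sum_i|B_d(v_i)|$, and $\delta_c$ increases by $p$ times the number of $v_i$ of color $c$. Summing out the other statistics, we obtain $\sum_G\varphi_G(y,z)^r$ over connected $G$ with prescribed $n_c$ and $\delta_c$, where

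$$\varphi_G(y,z)=\sum_vy_{c(v)}\prod_d(1+z_d)^{|B_d(v)|}.$$

The value $\varphi_G(y,0)=\sum_cn_cy_c$ is known. The part of total degree $r$ in $z$ of $\sum_G(\varphi_G(y,z)-\varphi_G(y,0))^r$ is

$$\sum_G\Big(\sum_{c,d}b_{cd}\,y_cz_d\Big)^r,$$

where $b_{cd}=s_{j-1}^{cd}$ for $c\ne d$ and $b_{cc}=n_c+2s_{j-1}^{cc}$. Substitute $y_c=K^c$ and $z_d=K^{|C|d}$, with $K=a^2+1$ and $C$ the palette. The $b_{cd}$ become separate digits, and moments give $\mathrm{CNear}_{j-1}$. ∎

### A.4 Proof of Lemma 4.7: From Edges to Squared Degrees

Here $\ell=3$. The oracle gives the number $g(a,m)$ of graphs in $\mathcal K$ with $a$ vertices and $m$ edges. We first exclude bundles, so that molecules with three clusters become extremal.

*Excluding bundles.* On a domain of size $n$ containing $A$, call an edge *thin* if both its ends lie outside $A$ and have degree 2. We show how to count the nonseparable graphs in $\mathcal K$ that have $m>n$ edges and no thin edge.

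Apply inclusion-exclusion over sets $W$ of thin edges. The graph is nonseparable and is not a cycle. So the vertices covered by $W$ induce disjoint paths, each with $i\ge2$ vertices and attached at its ends to two distinct uncovered vertices. Regard each path as a decoration of the graph on the uncovered vertices.

Give such a path the weight $\varepsilon_i=\sum(-1)^{|W'|}$, summed over the sets $W'$ of its edges that cover all its vertices. Then $\varepsilon_1=0$, $\varepsilon_2=-1$ and $\varepsilon_i=-\varepsilon_{i-1}-\varepsilon_{i-2}$. A path creates a forbidden cycle exactly when $i=2$ and its pins are adjacent. With $\xi$ marking path vertices and $y$ marking edges,

$$F_{\rm all}(x,\xi,y)=\sum_{a',m'}g(a',m')\frac{x^{a'}y^{m'}}{a'!}\exp\!\Big(\binom{a'}2\sum_{i\ge2}\varepsilon_i\xi^iy^{i+1}-m'\varepsilon_2\xi^2y^3\Big).$$

Compute $F_{\rm ns}$ by (3). The graph with its paths is nonseparable exactly when its shadow is, unless the whole graph is a path. That case is excluded by $m>n$. Uncovered vertices may lie inside or outside $A$, while covered vertices lie outside. The desired number is therefore

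$$a!\,(n-a)!\,[x^a\xi^{n-a}y^m]\,F_{\rm ns}(x+\xi,\xi,y).$$

*The extremal graphs.* Take $3r$ clusters of size $p$, with $r\ge1$ and $p>\max(a^2,3r)$. For $m\le\binom a2$, let $\mathcal B$ consist of the nonseparable graphs in $\mathcal K$ with $m+5pr$ edges and no thin edge. They have more edges than vertices, so we can compute $|\mathcal B|$.

A bundle has thin edges, so (4) applies with $t=3$. A molecule with three clusters has at least two stars and two matchings. If it had only these four edge classes, minimum degree 2 would force it to be a union of parallel paths, which has thin edges. So it has at least five classes. The graph on $A$ has fewer than $p$ edges. Hence, in an extremal graph, that graph has exactly $m$ edges and each molecule has exactly five classes.

Call a molecule on three given clusters *admissible* if it has five edge classes, at least two pins and no thin edge, and forms a nonseparable graph in $\mathcal K$ with its pins. We count admissible molecules up to translation. Each translation class has $p^2$ members.

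A cluster has at most one pin, since two would give a 4-cycle. Thus there are two or three pins, and a path through the molecule between distinct pins has length at least 3. Attaching admissible molecules to $G\in\mathcal K$ therefore creates a forbidden cycle exactly when such a path of length 3 joins adjacent vertices of $G$. In particular, different molecules do not interact.

- *Two pins.* The number of classes that can be attached to a given pair depends only on whether the pair is adjacent. Call it $\eta_p$ for an edge and $\eta_p'$ for a non-edge. Both numbers can be computed in time polynomial in $p$, by trying every translation and every choice of five of its edge classes.
- *Three pins.* There are three stars and two matchings, so the clusters form a path. Every such molecule is admissible. It can be attached exactly when the middle pin is adjacent to neither of the others. For a given middle pin and a given pair of other pins, there are $3!\,(p(p-1))^2/p^2=6(p-1)^2$ classes.

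So the number of classes that can be attached to $G$ is

$$\theta(G)=6(p-1)^2\Lambda(G)+\eta_pm+\eta_p'\Big(\binom a2-m\Big),\qquad \Lambda(G)=\sum_v\binom{a-1-\deg v}{2}.$$

The right side of (4) is $(3r)!/(6^rr!)$ times the number of graphs with $m$ edges that are decorated by a sequence of $r$ such classes and have a nonseparable shadow. The factor is invertible modulo $p$.

Keeping $p$ fixed, we obtain these numbers modulo $p$ for all smaller parameters as well. The terms with $r=0$ follow directly from $g$ and (3). Applying (3) modulo $p$ gives $\sum_G\theta(G)^r$ over all $G\in\mathcal K$ with $a$ vertices and $m$ edges.

Since $p>3$, the binomial theorem now gives $\sum_G\Lambda(G)^r$ modulo $p$. This integer does not depend on $p$. Remaindering and moments give the distribution of $\Lambda$ for each $a$ and $m$. Finally,

$$2\Lambda(G)=a(a-1)(a-2)-2m(2a-3)+\sum_v(\deg v)^2,$$

so we have computed $\mathrm{Sq}$. ∎

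### A.5 Proof of Lemma 4.8: Creating Colors

It suffices to count connected graphs. Given the class sizes $n_c$, put $a=\sum_cn_c$ and take a prime $p>3a^3$. Use $n_c$ clusters of size $p^{3^c}$ for each color $c$.

By the observation in A.3, a connected invariant graph consists of a connected graph $G$ on $A$ with the clusters attached as leaves. Let $N_c(v)$ be the number of clusters of color $c$ attached at $v$. The sum of the squared degrees is

$$\sum_{v\in A}\Big(\deg_Gv+\sum_cN_c(v)\,p^{3^c}\Big)^2+\sum_cn_c\,p^{3^c}.$$

Its base-$p$ digits are as follows.

| Position | Digit |
|---|---|
| $0$ | $\sum_v(\deg_Gv)^2$ |
| $3^c$ | $n_c+2\sum_vN_c(v)\deg_Gv$ |
| $2\cdot3^c$ | $\sum_vN_c(v)^2$ |
| $3^c+3^d$, for $c<d$ | $2\sum_vN_c(v)N_d(v)$ |

Prescribe the value $n_c$ in the third row and $0$ in the fourth. Since $\sum_vN_c(v)=n_c$, this says that no vertex receives two clusters. There are $a$ clusters, so every vertex receives exactly one and inherits its color. The second row then equals $n_c+2\delta_c$.

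Prescribe these digits too, and sum over the digit in position $0$. Each connected colored graph with the given $n_c$ and $\delta_c$ arises from $\prod_cn_c!$ invariant graphs. The fixed-point congruence and remaindering give their number. ∎

## B A #P₁-hard Tiling Problem

We prove Lemma 2.2.

**From covers to permutations.** A *system* on $[N]$ is a triple $(h,v,\tau)$, where $h$ and $v$ are commuting permutations and $\tau:[N]\to\Theta$ satisfies

$$(\tau(x),\tau(hx))\in H,\qquad(\tau(x),\tau(vx))\in V\qquad\text{for all }x.$$

In a flat cover, the arcs that are not seams form a planar grid whose squares commute. They identify every fiber with the fiber over $(0,0)$. Under this identification, flatness says that all seams in direction $e_1$ carry one permutation $h$, that all seams in direction $e_2$ carry one permutation $v$, and that $hv=vh$.

Hence the number of flat tiled covers with a given census is $(N!)^{q^2-1}$ times the number of systems with that census. A system is a disjoint union of transitive ones. Taking the logarithm of the exponential generating function, we can also count transitive systems by census.

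**The machine.** By [1, Lemma 3.8], there is a nondeterministic linear-time machine with unary input whose number of accepting paths is #P₁-hard. The usual simulation on one tape preserves this number.

We may therefore fix a machine with one semi-infinite tape that starts on cell $0$ and never moves off the left end. On input $1^n$ it halts within $t-2$ steps on every path, where $t=t(n)\ge n+2$ is a polynomial. Give the accepting state, for each symbol, a single transition that changes nothing. Rejecting configurations have no transition.

**The tiles.** A tile consists of:

- two bits, *bottom* and *left*;
- a tape symbol;
- possibly one further item, which is either a transition reading that symbol or an announcement "the head arrives from the left (or right) in state $s$".

A bottom tile has the symbol $1$ or blank. It has a transition exactly when its left bit is set, and this transition starts in the initial state.

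A pair $(\sigma,\sigma')$ belongs to $H$ when all of the following hold.

1. The bottom bits agree.
2. The tile $\sigma'$ announces arrival from the left in state $s$ exactly when $\sigma$ has a transition moving right into $s$. The symmetric condition holds for moves to the left.
3. If $\sigma$ is a blank bottom tile and $\sigma'$ is not a left tile, then $\sigma'$ is blank.

A pair $(\sigma,\sigma')$ belongs to $V$ when the left bits agree and, unless $\sigma'$ is a bottom tile, both of the following hold.

1. The symbol of $\sigma'$ is the one written by the transition of $\sigma$, or the symbol of $\sigma$ if it has no transition.
2. The tile $\sigma'$ has a transition starting in state $s$ exactly when $\sigma$ announces $s$ or has a stationary transition into $s$.

**The count.** Count the transitive systems on $t^2$ points that have exactly one point with both bits set, exactly $t$ bottom points, and exactly $n$ bottom points with symbol $1$. These are conditions on the census.

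Let $o$ be the point with both bits. The bottom bit is invariant under $h$, and the left bit is invariant under $v$. If $h^iv^jo=o$, then $h^io=v^{-j}o$ has both bits and so equals $o$. The system is therefore the product of the $h$-cycle and the $v$-cycle of $o$. By the uniqueness of $o$, the bottom points form row $0$ and the left points form column $0$. The prescribed counts make this a $t\times t$ torus.

Row $0$ is the initial configuration on $1^n$ together with a chosen transition. In each row, $H$ determines the announcements. Then $V$ determines the next row, except for the choice of its transition. The head never reaches column $t-1$, so it never wraps around. The last row has a transition exactly when the computation has accepted, and that transition is unique.

Thus the tilings of the torus correspond bijectively to the accepting computations. Each tiling arises from exactly $(t^2)!$ systems, one for each labeling of its points. Dividing by $(t^2)!$ gives the number of accepting paths on $1^n$. ∎
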